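# A Short Proof of the Sample-Path Convergence Theorem for Stochastic Variational Inequalities over Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

Gürkan, Özge and Robinson studied variational inequalities over a polyhedral convex set whose defining function is, almost surely, the continuous limit of continuous random functions. They showed that if this function has a strong derivative satisfying a coherent orientation condition at a solution, then the approximating problems eventually have nearby solutions, with a linear error bound. We give a short proof of their full theorem. It includes a proof of the homeomorphism theorem for coherently oriented normal maps on polyhedral cones, on which their argument depends. Apart from elementary facts, we quote only Brouwer's fixed-point theorem.

*Key words:* Variational inequality, sample-path method, normal map, coherent orientation, P-matrix

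## 1 Introduction

In this paper we give a short proof of the main result, Theorem 5, of Gürkan, Özge and Robinson [3]. That result concerns a variational inequality defined by a polyhedral convex set $C$ and a function $f$ that is observed only through continuous random approximations $f_n$. Suppose that the $f_n$ almost surely converge continuously to $f$, and that at a solution $x_0$ the function $f$ has a strong derivative whose normal map on the critical cone is coherently oriented. Then the normal map of $f$ has a Lipschitzian local inverse. Moreover, for large $n$ the approximating problems have solutions near $x_0$, whose distance from $x_0$ is at most a constant times the error in $f_n$.

The proof in [3] uses invariance of domain, topological degree, a nonsmooth implicit-function theorem [11], and Robinson's homeomorphism theorem for normal maps [12]. The last of these carries most of the difficulty, so a proof that merely quotes it gains little. Our argument has three steps:

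- Cramer's rule and an induction on faces show that a coherently oriented normal map on a polyhedral cone takes every value in some open set exactly once.
- Counting preimages along line segments then shows that the map is a bijection with a Lipschitzian inverse.
- One application of Brouwer's theorem solves the approximating problems, and the Lipschitz estimate gives the error bound.

Several proofs of the homeomorphism theorem have appeared since [12]. Ralph [8] gave a second proof within the theory of piecewise affine maps. Another combines a theorem of Kuhn and Löwen [6] with a bound on the branching number of the normal manifold, due to Ralph [9] and reproved by Scholtes [14]. Ioffe [4] replaced the topology by metric regularity and a calculus of face-complementary cones. Ma and Sun [7], treating more general sets under the Aubin property, compute a topological index and then apply a homological inverse mapping theorem.

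The last two works are the closest to ours. Our key lemma, Lemma 2, has essentially the conclusion of [4, Theorem 5.6], and the plan of finding values with a single preimage is also that of [7, Section 3]. Those authors start from metric regularity or openness, which in our setting would first have to be deduced from coherent orientation. We work directly with the determinants. We therefore need no regularity theory, degree theory or branching numbers, and no factoring out of lineality spaces.

The ingredients are classical. When the cone is an orthant, Lemma 2 and the idea of its proof are due to Gale and Nikaidô [2, Theorem 1]. Theorem 3 is in essence Schramm's homeomorphism criterion [15], and Lemma 5 is the familiar reduction to the critical cone; see [1,11]. The perturbation arguments for Theorem 6 are of a standard kind; compare [5,10]. Our contribution is to observe that the Gale–Nikaidô argument works on the faces of any polyhedral cone, and that it supplies exactly the hypothesis of Schramm's criterion. All of these ingredients are proved below.

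Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 gives two examples that explain the form of the argument, and Section 5 concludes.

## 2 Background and Formulation

We work in $\mathbb{R}^k$, $k\ge 1$, with the Euclidean norm, and $B(x,\rho)$ denotes a closed ball. We use basic facts about polyhedra and their faces freely; see [13, Sections 18 and 19]. For a polyhedral convex set $C$, we write $T_C(x)$ and $N_C(x)$ for the tangent and normal cones at $x\in C$, and $\Pi_C$ for the Euclidean projector. The projector is nonexpansive, and $x=\Pi_C(z)$ exactly when $x\in C$ and $z-x\in N_C(x)$.

A point $x\in C$ solves the *variational inequality* defined by $g$ and $C$ if $\langle g(x),c-x\rangle\ge 0$ for all $c\in C$. Equivalently, $x=\Pi_C(x-g(x))$. The associated *normal map* is

$$g_C(z)=g(\Pi_C(z))+z-\Pi_C(z).$$

If $g_C(z)=0$, then $\Pi_C(z)$ solves the variational inequality.

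Now let $K$ be a polyhedral convex cone, with polar $K^\circ=\{u\mid \langle u,x\rangle\le 0\text{ for all }x\in K\}$, and let $A$ be a linear transformation of $\mathbb{R}^k$. Faces are always nonempty, and $K$ is one of its own faces. For a face $F$, let $P_F$ be the orthogonal projector onto $\operatorname{span}F$, and put

$$N_F=K^\circ\cap F^\perp,\qquad \sigma_F=F+N_F,\qquad M_F=AP_F+I-P_F .$$

The set $N_F$ is the normal cone to $K$ at each relative interior point of $F$. The cells $\sigma_F$ are $k$-dimensional polyhedral cones. They cover $\mathbb{R}^k$, because $z\in\sigma_F$ when $\Pi_K(z)$ is in the relative interior of $F$. If $x\in F$ and $u\in N_F$, then $\Pi_K(x+u)=x$, so

$$A_K(x+u)=Ax+u=M_F(x+u). \tag{1}$$

**Definition 1** *The normal map $A_K$ is* coherently oriented *if the numbers $\det M_F$, for all faces $F$ of $K$, have the same nonzero sign. In that case we write $\mu=\max_F\|M_F^{-1}\|$.*

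By (1), this is the definition used in [3]. Let $S_F$ be the *section* of $A$ in $\operatorname{span}F$, that is, $P_FA$ regarded as a map of $\operatorname{span}F$ into itself. With respect to $\operatorname{span}F\oplus F^\perp$, the map $M_F$ is block triangular with diagonal blocks $S_F$ and $I$. Hence $\det M_F=\det S_F$, where an empty determinant equals 1.

We need two notions from analysis. A function $f$ has *strong Fréchet derivative* $A$ at $x_0$ if, for each $\epsilon>0$, the remainder

$$r(p)=f(x_0+p)-f(x_0)-Ap \tag{2}$$

is Lipschitzian with modulus $\epsilon$ on some ball about the origin. Functions $f_n$ *converge continuously* to $f$ on $\Theta$ if $f_n(x_n)\to f(x)$ whenever $x_n\to x$ in $\Theta$.

Finally, *Brouwer's theorem* states that a continuous map of a closed ball in $\mathbb{R}^k$ into itself has a fixed point.

## 3 Solution of Stochastic Variational Inequalities

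We first show that a coherently oriented $A_K$ has a Lipschitzian inverse, then relate $C$ to its critical cone, and then prove the convergence theorem.

**Lemma 2** *Let $K$ be a polyhedral convex cone, and let $A_K$ be coherently oriented. If $F$ is a face of $K$, $x\in F$, and $Ax\in F^\circ$, then $x=0$.*

**PROOF.** We use induction on $\dim F$. Write $E=\operatorname{span}F$ and $S=S_F$, which is invertible. Since $Ax-Sx\in E^\perp$, we have $Sx\in F^\circ$. If $F=E$, as happens when $\dim F=0$, then $Sx\in E\cap E^\perp$ and so $x=0$.

Otherwise $F$ has a facet $F'$. Let $a\in E$ be its outward unit normal, so that $a\in F^\circ$ and $\operatorname{span}F'=E\cap a^\perp$, and put $d=S^{-1}a$. Take an orthonormal basis of $E$ ending with $a$. Deleting the last row and column of the matrix of $S$ leaves the matrix of $S_{F'}$, so Cramer's rule gives

$$\langle a,d\rangle=\det S_{F'}/\det S>0 .$$

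The ray $\{x+td\mid t\ge0\}$ therefore leaves $F$. Its last point $x'=x+td$ in $F$ lies in a proper face $F''$ of $F$, and

$$Ax'=Sx+ta+(Ax'-Sx')\in F^\circ+F^\circ+E^\perp= F^\circ\subset (F'')^\circ .$$

By induction $x'=0$. Then $-ta=Sx\in F^\circ$, and also $ta\in F^\circ$, so $ta\in E\cap E^\perp$. Thus $t=0$ and $x=x'=0$. □

The next result makes no reference to normal maps.

**Theorem 3** *Let $G:\mathbb{R}^k\to\mathbb{R}^k$ be continuous. Suppose that $\mathbb{R}^k$ is covered by finitely many polyhedral convex cones $\sigma_i$, on which $G$ agrees with linear maps $M_i$ whose determinants have the same nonzero sign. Suppose also that each point of some nonempty open set $V$ has exactly one preimage. Then $G$ is a bijection, and with $\mu=\max_i\|M_i^{-1}\|$,*

$$\|z-z'\|\le\mu\|G(z)-G(z')\|\quad\text{for all }z,z'. \tag{3}$$

**PROOF.** Each $y$ has a finite number $\nu(y)$ of preimages, all of norm at most $\mu\|y\|$. Call a set *thin* if it lies in a finite union of proper subspaces. A thin set has a dense complement and a thin preimage under $G$. Choose finitely many distinct hyperplanes $H_p$ through the origin whose union contains the boundaries of all the $\sigma_i$. Let $\Sigma$ be the union of the $(k-2)$-dimensional subspaces $M_i(H_p\cap H_q)$, over all $i$ and all $p\ne q$.

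*The map $G$ is a local homeomorphism at each $z$ with $G(z)\notin\Sigma$.* A connected set that misses every $H_p$ lies in a single $\sigma_i$. So if $z$ is on no $H_p$, then $G$ equals some $M_i$ near $z$. Otherwise $z$ is on exactly one of the hyperplanes, say $H$. Near $z$, the map $G$ then equals some $M_i$ on one side of $H$ and some $M_j$ on the other. By continuity $M_i^{-1}M_j$ fixes $H$ pointwise. As its determinant is positive, it maps each side of $H$ onto itself. Thus near $z$ the map $M_i^{-1}\circ G$ agrees with a homeomorphism of $\mathbb{R}^k$, namely the identity on one side of $H$ and $M_i^{-1}M_j$ on the other.

*We have $\nu(y)=1$ for each $y\notin\Sigma$.* Surround the preimages of $y$ by disjoint open sets on which $G$ is injective with open image. Every point close to $y$ has one preimage in each of these sets. It has no others, since otherwise a bounded sequence of such preimages would cluster at a new preimage of $y$. So $\nu$ is locally constant off $\Sigma$. Next, if the segment $[y,y']$ meets one of the subspaces $W$ that make up $\Sigma$, then $y'$ lies in the proper subspace $W+\mathbb{R}y$. Hence

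$$[y,y']\cap\Sigma=\emptyset\quad\text{for all }y'\text{ outside a thin set.} \tag{4}$$

Choosing such a $y'$ in $V$ gives $\nu(y)=\nu(y')=1$. In particular the range of $G$ is dense. It is also closed, being the union of the polyhedral cones $M_i\sigma_i$, so $G$ is onto.

*Inequality (3) holds.* Suppose first that $[G(z),G(z')]$ misses $\Sigma$, so that each of its points has a unique preimage. Cut this segment into finitely many closed pieces, each lying in one cone $M_i\sigma_i$. On such a piece the preimage is given by $M_i^{-1}$, and summing over the pieces yields (3). By (4), this argument applies to every $z$ outside the thin set $G^{-1}(\Sigma)$ and, for each such $z$, to every $z'$ outside a thin set. Continuity extends (3) to all pairs, and (3) makes $G$ injective. □

Together these results give the part of Robinson's theorem [12] that we need.

**Corollary 4** *If $K$ is a polyhedral convex cone and $A_K$ is coherently oriented, then $A_K$ is a bijection of $\mathbb{R}^k$ whose inverse is Lipschitzian with modulus $\mu$.*

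**PROOF.** The smallest face of $K$ is the subspace $L=K\cap(-K)$, and $N_L=K^\circ$. The set $M_L\sigma_L=AL+K^\circ$ has nonempty interior. By Theorem 3 it is enough to show that each of its points $Al+w$, with $l\in L$ and $w\in K^\circ$, has $l+w$ as its only preimage.

Write any preimage as $x+u$, with $x\in F$ and $u\in N_F$ for some face $F$. Then $x-l\in F$, and (1) gives

$$A(x-l)=w-u\in K^\circ+F^\perp\subset F^\circ .$$

Lemma 2 shows that $x=l$, and then $u=w$. □

**Lemma 5** *Let $C$ be a polyhedral convex set, $x_0\in C$, $v\in N_C(x_0)$, and $K=T_C(x_0)\cap v^\perp$. Then $\Pi_C(x_0+v+h)=x_0+\Pi_K(h)$ for all sufficiently small $h$.*

**PROOF.** Let $T=T_C(x_0)$. The set $C$ is contained in $x_0+T$ and coincides with it near $x_0$. Put $p=\Pi_K(h)$ and $u=h-p$. Then $u\in K^\circ$, $\langle u,p\rangle=0$, and both vectors have norm at most $\|h\|$.

The cone $T$ has finitely many generators $e$. If $\langle v,e\rangle=0$, then $e\in K$ and so $\langle v+u,e\rangle\le0$. If $\langle v,e\rangle<0$, the same inequality holds for small $h$. Thus for small $h$ we have $v+u\in T^\circ$, $\langle v+u,p\rangle=0$, and $x_0+p\in C$. It follows that $v+u\in N_C(x_0+p)$, which is the assertion. □

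We can now prove Theorem 5 of [3], with an explicit range for the modulus.

**Theorem 6** *Let $C\subset\mathbb{R}^k$ be a polyhedral convex set, $\Theta\subset\mathbb{R}^k$ an open set containing $x_0$, and $f:\Theta\to\mathbb{R}^k$. Let $f_1,f_2,\dots$ be random functions from $\Theta$ to $\mathbb{R}^k$ on one probability space $(\Omega,\mathcal F,P)$. Put $z_0=x_0-f(x_0)$, and suppose that:*

*(a) Almost surely, all the $f_n$ are continuous and they converge continuously to $f$.*

*(b) The point $x_0$ is a solution of the variational inequality defined by $f$ and $C$.*

*(c) The function $f$ has a strong Fréchet derivative $A$ at $x_0$, and $A_K$ is coherently oriented for the critical cone $K=T_C(x_0)\cap f(x_0)^\perp$.*

*Fix any $\lambda>\mu$, with $\mu$ as in Definition 1. Then $f_C$ maps some neighborhood of $z_0$ one-to-one onto a neighborhood of the origin, and the inverse is Lipschitzian with modulus $\lambda$.*

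*Moreover, one can choose a compact set $C_0$ with $x_0\in C_0\subset C\cap\Theta$, a neighborhood $\Theta_1\subset\Theta$ of $x_0$, a number $\beta>0$, and a null set $\Delta\subset\Omega$ so that the following holds. Define*

$$\xi_n(\omega)=\sup_{x\in C_0}\|f_n(\omega,x)-f(x)\|,$$

$$X_n(\omega,y)=\{x\in C\cap\Theta_1\mid \langle f_n(\omega,x)-y,\,c-x\rangle\ge0\text{ for all }c\in C\}.$$

*For each $\omega\notin\Delta$ there is an integer $N_\omega$ such that, whenever $n\ge N_\omega$ and $\|y\|\le\beta$, the set $X_n(\omega,y)$ is nonempty, compact, and contained in $B(x_0,\lambda(\xi_n(\omega)+\|y\|))$.*

**PROOF.** Let $\epsilon=\mu^{-1}-\lambda^{-1}>0$. Using (c), and Lemma 5 with $v=-f(x_0)$, choose $\rho>0$ so that $B(x_0,\rho)\subset\Theta$, the remainder $r$ in (2) has modulus $\epsilon$ on $B(0,\rho)$, and $\Pi_C(z_0+h)=x_0+\Pi_K(h)$ for $\|h\|\le\rho$. For such $h$,

$$f_C(z_0+h)=A_K(h)+r(\Pi_K(h)). \tag{5}$$

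In particular $f_C(z_0)=0$. Since $\Pi_K$ is nonexpansive, Corollary 4 and (5) give

$$\|f_C(z)-f_C(z')\|\ge(\mu^{-1}-\epsilon)\|z-z'\|=\lambda^{-1}\|z-z'\|\quad\text{for }z,z'\in B(z_0,\rho). \tag{6}$$

Now set

$$\delta=\frac{\rho}{2(1+\|A\|+\epsilon)},\qquad \Theta_1=B(x_0,\delta),\qquad C_0=C\cap\Theta_1,\qquad \beta=\tfrac12\min\{\delta/\lambda,\ \rho/2\}.$$

Consider any continuous $g:C_0\to\mathbb{R}^k$ with $\gamma:=\sup_{C_0}\|g-f\|\le2\beta$. Let $X$ be the set of points of $C_0$ that solve the variational inequality defined by $g$ and $C$. It is closed in $C_0$, and hence compact.

To see that $X$ is nonempty, let $\|h\|\le\delta$. Then $x=\Pi_C(z_0+h)$ belongs to $C_0$, and by (5),

$$\|A_K(h)-g_C(z_0+h)\|=\|f(x)-g(x)-r(\Pi_K(h))\|\le\gamma+\epsilon\delta\le\delta/\mu .$$

By Corollary 4, the continuous map $h\mapsto (A_K)^{-1}[A_K(h)-g_C(z_0+h)]$ therefore carries $B(0,\delta)$ into itself. Brouwer's theorem provides a fixed point $h$. For this point $g_C(z_0+h)=0$, so $\Pi_C(z_0+h)\in X$. The choice $g=f-y$ shows that $f_C(B(z_0,\rho))\supset B(0,2\beta)$, and together with (6) this proves the first assertion.

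To bound $X$, take $x\in X$ and put $z=x-g(x)$. Then $\Pi_C(z)=x$ and $f_C(z)=f(x)-g(x)$. Also

$$\|z-z_0\|\le\|x-x_0\|+\|f(x)-f(x_0)\|+\gamma\le(1+\|A\|+\epsilon)\delta+\gamma\le\rho .$$

So (6) applies, and $\|x-x_0\|\le\|z-z_0\|\le\lambda\|f_C(z)\|\le\lambda\gamma$.

Finally, let $\Delta$ be a null set off which (a) holds, and fix $\omega\notin\Delta$. Then $\xi_n(\omega)\to0$. If not, there would be a sequence $x_n\to x$ in the compact set $C_0$ along which $f_n(\omega,x_n)-f(x_n)$ does not tend to zero. But both terms tend to $f(x)$, the first by (a) and the second because $f$ is continuous on $\Theta_1$.

Choose $N_\omega$ so that $\xi_n(\omega)\le\beta$ for $n\ge N_\omega$. For such $n$ and for $\|y\|\le\beta$, take $g=f_n(\omega,\cdot)-y$. Then $\gamma\le\xi_n(\omega)+\|y\|\le2\beta$ and $X=X_n(\omega,y)$, which completes the proof. □

## 4 Two Examples

The first example shows that the determinant condition in Theorem 3 does not suffice by itself. Let $e_j\in\mathbb{R}^2$ be the unit vector at angle $j\pi/4$. Let $G$ be linear on each sector spanned by $e_j$ and $e_{j+1}$, with $G(e_j)=e_{2j}$. All eight determinants are positive, yet every nonzero point has two preimages. For normal maps, Lemma 2 rules out this behavior.

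The second example shows that any proof of Theorem 6 also proves Brouwer's theorem. Take $C=\Theta=\mathbb{R}^k$, $f(x)=x$, and $x_0=0$, so that $\mu=1$. Given a continuous map $\phi$ of the unit ball $B$ into itself, put

$$f_n(x)=x-n^{-1}\phi(\Pi_B(nx)).$$

Hypotheses (a)–(c) hold, so $f_n$ has a zero $x$ for large $n$, and then $nx$ is a fixed point of $\phi$.

If $\phi$ is the identity, then for large $n$ we have $\xi_n=1/n$ and $X_n(\omega,0)=B(0,1/n)$. Thus the approximate solutions need not be unique, and the error bound can fail for every $\lambda<\mu$.

## 5 Conclusion

We have derived the theorem of [3], under its original hypotheses, from elementary facts and Brouwer's theorem. The step that is special to normal maps is Lemma 2. It rests on one application of Cramer's rule to a face and one of its facets.

We have proved only the direction of Robinson's theorem that is needed here, and only for cones. Our argument uses polyhedrality throughout, so it does not reach the nonpolyhedral sets treated in [7].
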